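\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ow}{\overline{\mathbf{w}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\allowdisplaybreaks

\begin{document}

\title{Hierarchical Split Federated Learning:\\
A Short Proof of the Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical split federated learning (HSFL) spreads a neural network over
several computing tiers and aggregates each tier at its own frequency. Its
design rests on a non-convex convergence bound of Lin \textit{et al.}, whose
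proof follows the gradients through every tier, server, and round. In this
paper, we replace that calculation with one invariant: all copies of a layer
stay in a mean-square ball around its last aggregated value. A gradient step
enlarges the ball by a known amount, and averaging cannot leave it because it
is convex. The bound then follows from two short chains of inequalities. The
proof is self-contained, keeps the original assumptions and learning-rate
range, and yields a drift term at least twelve times smaller.
\end{abstract}

\section{Introduction}\label{sec:intro}

Edge devices often hold data for models that they are too weak to train.
Split federated learning (SFL)~\cite{thapa} addresses this by moving most
layers to a server and periodically averaging those left on the devices. Lin
\textit{et al.}~\cite{hsfl} extend it to any number of tiers under the name
hierarchical SFL (HSFL). Their main theorem \cite[Theorem~1]{hsfl} bounds the
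average squared gradient norm in terms of the model splitting (MS) and model
aggregation (MA) decisions, and their system optimization is built on it.

The difficulty in proving this theorem is to control how far the clients'
models drift apart. Servers mix the updates of their clients in every round,
while different tiers are aggregated at different times. The original proof
handles this by expanding the iterates into sums over rounds, servers, and
clients. Two observations make the expansion unnecessary.

\begin{itemize}
\item \textbf{Averaging needs no calculation.} If all copies of a layer lie
in a ball, so does any average of them. It is therefore irrelevant which
server hosts which client.
\item \textbf{Tiers need no common clock.} The clients' models are closer, in
mean square, to their average than to any other point. That other point may be
pieced together from layers aggregated in different rounds.
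\end{itemize}

With these observations, the analysis of HSFL is only a few lines longer than
that of plain stochastic gradient descent (SGD). We make the following
contributions.

\begin{itemize}
\item We prove \cite[Theorem~1]{hsfl} at full strength without unrolling the
iterates, summing over servers, or treating any tier as a special case.
\item The same proof lowers the coefficient of a tier with MA interval $I>1$
from $4I^2$ to $(I-1)(2I-1)/6$, and it applies to every predetermined
averaging schedule.
\item We avoid a tier-by-tier use of smoothness in the original proof that the
stated assumptions do not justify.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and identifies what we borrow.
Sec.~\ref{sec:model} describes HSFL, and Sec.~\ref{sec:conv} states the
results. Sec.~\ref{sec:compare} compares the proof with existing ones, and
Sec.~\ref{sec:concl} concludes. Complete proofs appear in the Appendix.

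\section{Related Work}\label{sec:related}

Periodic MA is well understood when the whole model shares one interval. Stich
\cite{stich} studies the virtual average of the local models, following the
perturbed iterate method of Mania \textit{et al.}~\cite{mania}. He bounds the
drift by the distance to the last synchronized model \cite[Lemma~3.3]{stich},
as do Li \textit{et al.}~\cite{li}. Our second observation is this device,
applied to each layer at its own time. Yu \textit{et al.}~\cite{yu} prove the
non-convex bound for a single interval $I$, with coefficient $4I^2$. Our
descent inequality is theirs in condensed form. It extends the SGD analysis of
Ghadimi and Lan~\cite{ghadimi} to biased gradients (see also \cite{ajalloeian}).
However, these results include neither tier-dependent intervals nor averaging
between aggregations.

More general schedules have also been studied. Lee \textit{et al.}~\cite{lee}
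give each layer its own interval, Koloskova \textit{et al.}~\cite{koloskova}
allow time-varying mixing, and Han \textit{et al.}~\cite{han} analyze SFL on
heterogeneous data. These analyses require the learning rate to shrink as the
interval grows, so they do not cover the range in \cite{hsfl}. The fact behind
our first observation, that averaging stays within a convex hull, is classical
in the study of consensus algorithms; see, e.g., \cite{tsitsiklis}.

Closest to this paper are the bounds that depend explicitly on MS. Lin
\textit{et al.} treat two tiers in \cite{adaptsfl} and any number of tiers in
\cite{hsfl}. Recently, Zhao \textit{et al.}~\cite{zhao} analyzed two-tier SFL
with a common interval and changing cut layers by assigning an effective age
to every copy of every layer. We also express the bound through ages, but need
only one integer counter per layer.

\section{HSFL Framework}\label{sec:model}

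This section recalls the setting of \cite{hsfl} and writes its training
procedure layer by layer.

\subsection{System Model}

The clients $\mathcal{N}=\{1,\dots,N\}$ train a model
$\bw=[\bw_1;\dots;\bw_L]$ with $L$ layers in order to minimize
\begin{equation}
f(\bw)=\frac1N\sum_{n=1}^N f_n(\bw),\quad
f_n(\bw)=\E_{\xi\sim\mathcal{D}_n}[F_n(\bw;\xi)],
\end{equation}
where $\xi$ is a mini-batch from the local dataset $\mathcal{D}_n$. The optimal
value $f^*$ is finite, and $f$ need not be convex.

MS partitions the layers into sets $\mathcal{L}_1,\dots,\mathcal{L}_M$, one per
tier. In tier $m$, each computing entity (a device or a server) hosts the
layers $\mathcal{L}_m$ for a group of clients, and these groups partition
$\mathcal{N}$. A fed server aggregates tier $m$ every $I_m$ rounds. The top
tier is synchronized in every round, so $I_M=1$.

We write $\bw_{l,n}^t$ for client $n$'s copy of layer $l$ at the end of round
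$t$, wherever it is hosted. The full model of client $n$ is $\bw_n^t$, and the
virtual average is $\ow^t=\frac1N\sum_n\bw_n^t$. All clients start from the
same fixed point $\ow^0$.

\subsection{The Training Procedure}\label{sec:procedure}

Round $t\ge1$ changes the parameters in two steps.

\textit{a) Gradient step:} A forward and a backward pass through the tiers
compute $\bg_n^t=\nabla F_n(\bw_n^{t-1};\xi_n^t)$, and client $n$'s model moves
to $\bw_n^{t-1}-\gamma\bg_n^t$. As in \cite[Sec.~III-A and Appendix~B]{hsfl},
the mini-batches are drawn afresh: given the past, the $\bg_n^t$ are
independent across clients and have means $\nabla f_n(\bw_n^{t-1})$.

\textit{b) Averaging:} For each layer, a predetermined finite list of client
groups is processed in turn. Each group replaces its copies of the layer by
their mean. If $\mathcal{N}$ itself is on the list, we say that the layer is
\emph{aggregated} in round $t$.

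In HSFL, the list for $l\in\mathcal{L}_m$ consists of the groups of the
tier-$m$ entities, followed by $\mathcal{N}$ whenever $I_m$ divides $t$.
Indeed, the fed server weights each entity by its share of the clients, which
gives the mean of all $N$ copies. Lemma~\ref{lem} and Theorem~\ref{thm} below
hold for any lists, which may vary with the round.

\section{Convergence Analysis}\label{sec:conv}

We work under the two assumptions of \cite{hsfl}, where $\nabla_l$ denotes the
block of the gradient that belongs to layer $l$.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $n$, $\bw$, and $\bw'$,
\begin{equation}
\|\nabla f_n(\bw)-\nabla f_n(\bw')\|\le\beta\|\bw-\bw'\|.
\end{equation}
\end{assumption}

\begin{assumption}[Layer-wise moment bounds]\label{as:moment}
For all $n$, $l$, and $\bw$,
\begin{align}
\E_{\xi\sim\mathcal{D}_n}\|\nabla_lF_n(\bw;\xi)-\nabla_lf_n(\bw)\|^2
&\le\sigma_l^2,\label{eq:var}\\
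\E_{\xi\sim\mathcal{D}_n}\|\nabla_lF_n(\bw;\xi)\|^2&\le G_l^2.\label{eq:second}
\end{align}
\end{assumption}

Consider the latest round $s\le t$ in which layer $l$ was aggregated, counting
initialization as an aggregation in round $0$. We call $a_l^t=t-s$ the
\emph{age} of the layer, and let $\bz_l^t$ be the common value of its copies at
the end of round $s$. The \emph{snapshot} $\bz^t=[\bz_1^t;\dots;\bz_L^t]$
collects these values.

\begin{lemma}\label{lem}
Under Assumption~\ref{as:moment}, for all $l$, $n$, and $t\ge0$,
\begin{equation}
\E\|\bw_{l,n}^t-\bz_l^t\|^2\le(\gamma a_l^tG_l)^2.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~A.
\end{proof}

Put $\vartheta=f(\ow^0)-f^*$ and $\sigma^2=\sum_{l=1}^L\sigma_l^2$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:smooth} and~\ref{as:moment} hold, and let
$0<\gamma\le1/\beta$ and $R\ge1$. Then
\begin{equation}\label{eq:main}
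\begin{split}
&\frac1R\sum_{t=0}^{R-1}\E\|\nabla f(\ow^t)\|^2\\
&\qquad\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma\sigma^2}{N}
+\beta^2\gamma^2\sum_{l=1}^LA_lG_l^2,
\end{split}
\end{equation}
where $A_l=\frac1R\sum_{t=0}^{R-1}(a_l^t)^2$ is the mean squared age of layer
$l$.
\end{theorem}
\begin{proof}
Given in Appendix~B.
\end{proof}

In HSFL, a layer of tier $m$ has age at most $I_m-1$. The theorem of Lin
\textit{et al.} is thus an immediate consequence.\footnote{In \cite{hsfl}, the
sum over the layers of tier $m$ is written with the limits $L_{m-1}+1$ and
$L_{m-1}+L_m$. We write it as a sum over $\mathcal{L}_m$.}

\begin{corollary}[Theorem~1 of \cite{hsfl}, sharpened]\label{cor}
Under the hypotheses of Theorem~\ref{thm}, HSFL satisfies
\begin{equation}\label{eq:hsfl}
\begin{split}
&\frac1R\sum_{t=1}^{R}\E\|\nabla f(\ow^{t-1})\|^2\\
&\quad\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma\sigma^2}{N}
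+\beta^2\gamma^2\sum_{m=1}^{M-1}c_m\sum_{l\in\mathcal{L}_m}G_l^2
\end{split}
\end{equation}
with $c_m=4I_m^2\mathbf{1}_{\{I_m>1\}}$, as stated in \cite{hsfl}. It also
satisfies \eqref{eq:hsfl} with $c_m=(I_m-1)(2I_m-1)/6$, which is at most one
twelfth of that value.
\end{corollary}
\begin{proof}
Given in Appendix~C.
\end{proof}

\textbf{Insight 1:} MS and MA enter \eqref{eq:main} only through the ages of
the layers. A layer has age zero throughout if it sits in the top tier, in a
tier with $I_m=1$, or in a tier with a single entity. These three situations,
discussed separately in \cite{hsfl}, cause no drift for the same reason.

\textbf{Insight 2:} The original factor $4$ is the squared ratio of a diameter
to a radius. The average $\ow_l^t$ lies in the ball of Lemma~\ref{lem} as well,
so $\E\|\bw_{l,n}^t-\ow_l^t\|^2\le(2\gamma a_l^tG_l)^2$ for every client.
Summing over $\mathcal{L}_m$ recovers \cite[Lemma~1]{hsfl}. The theorem needs
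only the mean over clients, for which the radius suffices.

\section{Comparison with Existing Proofs}\label{sec:compare}

This section specifies which steps have been removed and which are retained.

\textbf{Drift bound:} The proof in \cite{hsfl} derives closed forms for the
entity models and for their average, and subtracts them. It then applies
$\|\sum_{i=1}^k\mathbf{v}_i\|^2\le k\sum_{i=1}^k\|\mathbf{v}_i\|^2$ three
times, to the two terms, the rounds, and the clients. Even for a single
interval, the proofs in \cite{stich,li,yu} expand a local trajectory into its
gradients. The analysis in \cite{zhao} accommodates partial averaging through
client-specific ages, with one recursion for training and another for merging.
This yields finer information on group sizes, which \eqref{eq:hsfl} does not
require. Appendix~A uses no expansion and no merging rule. It consists of one
triangle inequality and the convexity of a ball.

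\textbf{Descent step:} We retain the standard one-round estimate
\cite{ghadimi,yu}. Some such step is to be expected, because \eqref{eq:hsfl}
is the classical mini-batch SGD bound when every $I_m$ equals $1$. The proof in
\cite{hsfl} splits both the update and the gradient error into tiers and then
reassembles them. Like \cite{yu,zhao}, we keep them whole, so that layers
appear only when Lemma~\ref{lem} is invoked.

\textbf{Coupling between tiers:} Keeping the gradient whole also closes a gap.
Appendix~B of \cite{hsfl} bounds the gradient error of each tier by the drift
of that tier alone, and concludes that the top tier has no error.
Assumption~\ref{as:smooth} does not imply this. For example, let
$f_1=f_2=\sin(x+y)$, with $y$ in the top tier, and let the two clients hold
$(\delta,0)$ and $(-\delta,0)$. They agree on $y$, yet their $y$-derivatives
average to $\cos\delta$, whereas the $y$-derivative at their average is $1$.
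Only the inequality summed over all tiers is needed. That inequality is true,
and it is step (c) of \eqref{eq:bias} below.

\section{Conclusions}\label{sec:concl}

We have given a short proof of the HSFL convergence bound under its original
hypotheses. The copies of each layer remain in a ball whose radius is
proportional to the layer's age, regardless of how the servers average them.
Together with the usual SGD estimate, this proves the bound with a drift term
at least twelve times smaller. The sharper bound is still a sum over tiers and
layers, so it can serve the same purpose in choosing MS and MA.

\appendices

\section{Proof of Lemma 1}

Equip random vectors with the norm $(\E\|\cdot\|^2)^{1/2}$, and fix $l$. We
show by induction on $t$ that all copies $\bw_{l,n}^t$ lie in the closed ball
$B^t$ with center $\bz_l^t$ and radius $\gamma a_l^tG_l$.

If $a_l^t=0$, which includes $t=0$, every copy equals the center. Otherwise,
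$B^t$ has the same center as $B^{t-1}$ and a radius larger by $\gamma G_l$. By
\eqref{eq:second}, the gradient step moves each copy by at most $\gamma G_l$ in
this norm, and hence from $B^{t-1}$ into $B^t$. Averaging keeps the copies in
$B^t$, since a ball is convex. \hfill$\blacksquare$

\section{Proof of Theorem 1}

All expectations below are finite, because the iterates have finite second
moments and $f$ grows at most quadratically. Fix $t\ge0$ and set
\[
\bu=\nabla f(\ow^t),\quad
\bg=\frac1N\sum_n\bg_n^{t+1},\quad
\bh=\frac1N\sum_n\nabla f_n(\bw_n^t).
\]
Averaging preserves the sum of the copies, so $\ow^{t+1}=\ow^t-\gamma\bg$. Given
the first $t$ rounds, $\bg$ has mean $\bh$, and by independence and
\eqref{eq:var} its second moment is at most $\|\bh\|^2+\sigma^2/N$. Therefore,
\begin{align}
&\frac2\gamma\,\E[f(\ow^{t+1})-f(\ow^t)]\nonumber\\
&\quad\overset{(a)}{\le}
\E[-2\langle\bu,\bg\rangle+\beta\gamma\|\bg\|^2]\nonumber\\
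&\quad\overset{(b)}{\le}
\E[-2\langle\bu,\bh\rangle+\|\bh\|^2]+\beta\gamma\sigma^2/N\nonumber\\
&\quad=\E\|\bu-\bh\|^2-\E\|\bu\|^2+\beta\gamma\sigma^2/N,\label{eq:descent}
\end{align}
where (a) is the quadratic upper bound for the $\beta$-smooth function $f$, and
(b) uses these two moments and $\beta\gamma\le1$. Next,
\begin{align}
\E\|\bu-\bh\|^2
&\overset{(c)}{\le}\frac{\beta^2}{N}\sum_n\E\|\bw_n^t-\ow^t\|^2\nonumber\\
&\overset{(d)}{\le}\frac{\beta^2}{N}\sum_n\E\|\bw_n^t-\bz^t\|^2\nonumber\\
&\overset{(e)}{\le}\beta^2\gamma^2\sum_l(a_l^t)^2G_l^2.\label{eq:bias}
\end{align}
Here (c) applies Jensen's inequality and Assumption~\ref{as:smooth} to
$\bu-\bh=\frac1N\sum_n[\nabla f_n(\ow^t)-\nabla f_n(\bw_n^t)]$. Step (d) holds
on every sample path, since the mean of $N$ points minimizes the sum of squared
distances to them. Step (e) is Lemma~\ref{lem}, summed over the layers.

Insert \eqref{eq:bias} into \eqref{eq:descent} and average over
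$t=0,\dots,R-1$. The left side telescopes to a value of at least
$-2\vartheta/(\gamma R)$, which gives \eqref{eq:main}. \hfill$\blacksquare$

\section{Proof of Corollary 1}

For $l\in\mathcal{L}_m$, we have $a_l^t\le t\bmod I_m$. Hence $A_l=0$ in the
top tier, and $A_l\le(I_m-1)^2\le4I_m^2\mathbf{1}_{\{I_m>1\}}$ in the others.
Theorem~\ref{thm} now gives the bound of \cite{hsfl}.

For the sharper coefficient, note that $(t\bmod I_m)^2$ increases within each
period, so an unfinished period can only lower its mean. Thus, for every
$R\ge1$,
\[
A_l\le\frac1{I_m}\sum_{k=0}^{I_m-1}k^2=\frac{(I_m-1)(2I_m-1)}{6},
\]
and the right side is at most $\frac13I_m^2\mathbf{1}_{\{I_m>1\}}$.
\hfill$\blacksquare$

\end{document}
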